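\documentclass{siamart171218}
\usepackage{amsfonts,amssymb,mathtools,bm}
\usepackage{enumitem}
\newsiamremark{remark}{Remark}

\def\d{\mathrm{d}}
\def\tr{\mathrm{t}}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\bsp{\bm{p}}
\def\bsr{\bm{r}}
\def\bspi{\bm{\pi}}
\def\calC{\mathcal{C}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\calH{\mathcal{H}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\calO{\mathcal{O}}
\def\calQ{\mathcal{Q}}
\def\tv{\mathrm{tv}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Recursive Transport Smoothing under Time-Step Refinement: Modes of Failure and a Sharp Bandwidth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns transport methods for smoothing a discretely observed stochastic differential equation (SDE). These methods fit one map per Euler step of length $h$ by minimising a Kullback--Leibler divergence. We show that refining the step can destroy the fitted filter. For mixtures of a fixed finite set of affine maps and a generic uniformly elliptic diffusion coefficient, the computed filter between observations converges as $h\to0$ to a law that depends on neither the data, the drift nor the initial distribution. In dimension one, for Hermite-function maps of any fixed order or polynomial maps of degree at most $ch^{-1/3}$, a vanishing $h$-dependent perturbation of a linear-Gaussian model freezes the computed filter until the first observation. For densities of bandwidth $\omega$ and uniformly elliptic Lipschitz models, the method is uniformly consistent if and only if $\omega\sqrt h\to\infty$. The main tool is an oracle inequality on path space for convex families, which holds on average over the data and needs no mixing assumption. Finally, for smooth elliptic models on the torus with uniformly smooth log-likelihoods, we give a variant that is stable under refinement. Its multilevel filtering variance, averaged over the data, is $\calO(h^2)$ uniformly in time. Given a polynomial-time solver for its convex subproblems, it attains a mean squared error of $\calO(\epsilon^2)$ at a cost of $\calO(\epsilon^{-2})$ per observation, fitting included.
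\end{abstract}

%%%%%%%%
\section{Introduction}

Suppose that a diffusion process is observed with noise at integer times. The law of the current state given the available data is the filter, and the law of the whole trajectory is the smoother. Neither is tractable in general. One usually replaces the SDE by its Euler scheme with step $h_l=2^{-l}$ and approximates the resulting filter $p^l_t$ or smoother $\bsp^l$. Multilevel Monte Carlo (MLMC) \cite{Giles} reduces the cost by writing
\[
p^L_t(\varphi)=p^0_t(\varphi)+\sum_{l=1}^L(p^l_t-p^{l-1}_t)(\varphi)
\]
and estimating each difference from coupled samples. Particle filters can supply such samples, but resampling weakens the coupling \cite{MLPF}.

Houssineau, Jasra and Singh \cite{HJS} proposed to obtain the samples from the recursive transport method of Spantini, Bigoni and Marzouk \cite{SBM}. One triangular map is fitted at each Euler step, and the composition of the $T/h_l$ maps turns Gaussian noise into trajectories. They proved that the level variance is $\calO(h_l^2)$ for the scalar linear-Gaussian filter with exact maps. They observed this rate in nonlinear examples, using maps of the same order at all levels. They left open how the fitting errors accumulate, how the parametrisation should depend on the level, and whether the rate can be proved for other SDEs.

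The purpose of this article is to study these questions for the maps that the optimisation actually returns. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item If the approximating densities form a closed convex set, then the error of the recursive smoother, averaged over the data, is controlled by that of the best off-line approximation. The constant does not depend on the model, the horizon or the step (\cref{res:oracle}).
\item For mixtures of finitely many fixed affine maps and a generic uniformly elliptic diffusion coefficient, the computed filter forgets each observation within a number of Euler steps that stays bounded as $h\to0$ (\cref{res:blind}).
\item For densities of bandwidth $\omega_l$, the method is consistent uniformly over a class of uniformly elliptic Lipschitz models if and only if $\omega_l\sqrt{h_l}\to\infty$. For additive noise, $\omega_l\to\infty$ is enough (\cref{res:threshold}).
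\item In dimension one, the maps of \cite{HJS} of any fixed order fail on a sequence of models that converges smoothly to a linear-Gaussian one. The computed filter does not move at all before the first observation (\cref{res:freeze}).
\item For smooth elliptic models on the torus with uniformly smooth log-likelihoods, a variant with exact backward kernels has an error bound that is independent of the level. It attains the variance rate $h_l^2$ for filtering, in every dimension (\cref{res:repair,res:mlmc}).
\end{enumerate}

The failures in (ii)--(iv) have a common cause. An error of size $\delta$ in the drift costs a divergence of order $h\delta^2$ per step, but the same error in the diffusion coefficient costs $\delta^2$. This cost varies in space, and the optimiser lowers it by moving the filter. It therefore acts as a fictitious likelihood, applied $1/h$ times per unit of time. It is known that a variational approximation must reproduce the diffusion coefficient for its divergence on path space to be finite \cite{Archambeau}. That fact alone says nothing about the marginals, which are the objects that fail here.

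The closest error analysis is that of Chagneux, Gassiat, Gloaguen and Le Corff \cite{Chagneux}, for the backward variational smoothers of \cite{Campbell}. They bound the error on additive functionals in terms of given local errors. They assume that the one-step kernels are bounded above and below, which Euler kernels cannot be uniformly in $h$. Triangular transport filters in discrete time are analysed in \cite{AlJarrah}, and truncated Fourier recursions in \cite{Huang}. Multilevel filters based on entropic transport are studied in \cite{Beh,Zhao}. These works concern other algorithms.

The proof of (i) combines two known ideas. One is the Pythagorean inequality of Csisz\'ar \cite{Csiszar}, used as it is for projection steps in online learning \cite{Herbster}. The other is the fact, used by Boyen and Koller \cite{Boyen}, that conditioning does not increase relative entropy on average.

\Cref{sec:method} describes the model and the recursion. \Cref{sec:oracle} proves (i), \cref{sec:refine} proves (ii)--(iv), and \cref{sec:MLMC} proves (v).

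%%%%%%%%
\section{Methodology for variational smoothing}
\label{sec:method}

Laws and their densities are denoted by the same symbol, and $\phi(\cdot\,;\mu,\Sigma)$ is the Gaussian density. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$. Total variation is normalised so that Pinsker's inequality reads $\|\mu-\nu\|_\tv^2\le D(\mu\|\nu)/2$. The positive constants $c$ and $C$ may change from line to line.

\subsection{The SDE model}

The signal solves
\begin{equation}\label{eq:sde}
\d X_t=a(X_t)\,\d t+b(X_t)\,\d W_t,\qquad t\in[0,T],
\end{equation}
in $\bbR^d$, where $b$ is a square matrix, $\Sigma=bb^\tr$ is positive definite and $X_0$ has density $p_0$. At each time $k\in\{1,\dots,T\}$ one observes $Y_k$, which has density $\ell(X_k,\cdot)$ given all other variables. At level $l$, with $h=h_l$, the signal is replaced by the chain on $\{0,h,\dots,T\}$ with kernel
\[
K(x,\cdot)=\phi\big(\cdot\,;x+ha(x),h\Sigma(x)\big).
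\]
We set $\ell_t=\ell$ at integer times. At other times $Y_t$ is a constant and $\ell_t=1$. The filter and the smoother of this chain are $p^l_t$ and $\bsp^l$, and the filter of \cref{eq:sde} is $p_t$.

\subsection{The recursion}

Let $\calC_t$ be a family of densities of a pair $(x,x')$. Starting from $\hat p_0=p_0$, define for $t=h,2h,\dots,T$
\begin{equation}\label{eq:rec}
\pi_t(x,x')\propto\hat p_{t-h}(x)K(x,x')\ell_t(x',y_t),\qquad
q_t=\argmin_{q\in\calC_t}D(q\|\pi_t),
\end{equation}
and factorise $q_t(x,x')=\hat p_t(x')B_t(x',x)$. The computed filter is $\hat p_t$. The computed smoother is
\[
\hat\bsp_t(x_0,x_h,\dots,x_t)=\hat p_t(x_t)\prod_{h\le s\le t}B_s(x_s,x_{s-h}).
\]
We write $\hat p^l_t$ and $\hat\bsp^l=\hat\bsp_T$ when the level matters. Unless otherwise stated, integrals are exact and minimisers are global. The failures described below are therefore not caused by quadrature or by local minima.

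In \cite{SBM,HJS} one chooses a set $\calM$ of increasing triangular maps $M(z,z')=(M^1(z,z'),M^2(z'))$. The family $\calC_t$ then consists of the laws of
\begin{equation}\label{eq:maps}
\big(M^2_{t-h}(M^1(Z,Z')),\,M^2(Z')\big),\qquad M\in\calM,
\end{equation}
where $(Z,Z')$ is standard Gaussian, $M_{t-h}$ is the previous minimiser, and $M^2_0$ is the identity.

We also consider convex families, such as mixtures. For these we use \cite[Theorems 2.1 and 2.2]{Csiszar}: if $\calC$ is convex, is closed in $L^1$ and contains a density with finite divergence from $\pi$, then $D(\cdot\|\pi)$ has a unique minimiser $q$ on $\calC$, and
\begin{equation}\label{eq:pyth}
D(r\|q)+D(q\|\pi)\le D(r\|\pi)\qquad\text{for all }r\in\calC.
\end{equation}

%%%%%%%%
\section{Accumulation of error}
\label{sec:oracle}

In this section $K$ may be any transition density, and the likelihood $\ell_t$ may depend on both $x$ and $x'$ and be informative at every step. Let $P$ be the joint law of the states and observations, and let $R$ be another law for the same variables. Their restrictions to times at most $t$ are $P_t$ and $R_t$. Under $R$, let $\bsr_t$ be the conditional law of the states up to time $t$ given the observations up to time $t$. Its marginal on $(x_{t-h},x_t)$ is $r_t$. Finally, let $\bspi_t\propto\hat\bsp_{t-h}K\ell_t$ be the exact update of the computed smoother.

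\begin{lemma}\label{res:bayes}
Suppose that $D(R\|P)<\infty$ and that the recursion is defined up to time $t-h$ for $R$-almost all data. Then
\[
\bbE_R D(\bsr_t\|\bspi_t)\le\bbE_R D(\bsr_{t-h}\|\hat\bsp_{t-h})+D(R_t\|P_t)-D(R_{t-h}\|P_{t-h}).
\]
\end{lemma}

\begin{proof}
Define a law $\tilde P$ as follows. Draw the observations up to time $t-h$ from $R$, the states up to time $t-h$ from $\hat\bsp_{t-h}$, and then $(X_t,Y_t)$ from $K\ell_t$. The last step is the same as under $P$. By the chain rule, applied in the order of time, $D(R_t\|\tilde P)$ equals the right-hand side. Under $\tilde P$, the law of the states given the observations is $\bspi_t$. The chain rule, applied with the observations first, shows that $D(R_t\|\tilde P)$ is at least the left-hand side.
\end{proof}

\begin{theorem}\label{res:oracle}
Let each $\calC_t$ be a fixed convex set of densities, closed in $L^1$. Suppose that $D(R\|P)<\infty$ and that $r_t\in\calC_t$ for all $t$, $R$-almost surely. Then the recursion is defined for $R$-almost all data, and
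\begin{equation}\label{eq:oracle}
\bbE_R D(\bsr_T\|\hat\bsp_T)+\sum_t\bbE_R D(q_t\|\pi_t)\le D(R\|P).
\end{equation}
If, in addition, the observations have the same law under $R$ and $P$, then the smoother $\bsp$ of $P$ satisfies
\begin{equation}\label{eq:oracleTV}
\bbE\|\hat\bsp_T-\bsp\|_\tv\le\sqrt{2D(R\|P)}.
\end{equation}
\end{theorem}

\begin{proof}
We prove \cref{eq:oracle} by induction on the horizon. At time $0$ it is an equality. Suppose that it holds at time $t-h$. By \cref{res:bayes}, $D(r_t\|\pi_t)\le D(\bsr_t\|\bspi_t)<\infty$ almost surely, so $q_t$ exists.

The path laws $\hat\bsp_t$ and $\bspi_t$ are obtained from the pair laws $q_t$ and $\pi_t$ by applying the same kernels $B_{t-h},\dots,B_h$. The chain rule therefore gives
\[
D(\bsr_t\|\hat\bsp_t)-D(r_t\|q_t)=D(\bsr_t\|\bspi_t)-D(r_t\|\pi_t).
\]
By \cref{eq:pyth} with $r=r_t$, it follows that
\[
D(\bsr_t\|\hat\bsp_t)+D(q_t\|\pi_t)\le D(\bsr_t\|\bspi_t).
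\]
Taking expectations and using \cref{res:bayes} completes the induction.

If the observations have the same law under $R$ and $P$, then $\bbE D(\bsr_T\|\bsp)=D(R\|P)$. The triangle inequality through $\bsr_T$, with Pinsker's and Jensen's inequalities, gives \cref{eq:oracleTV}.
\end{proof}

To interpret the theorem, let $\bsr$ be any approximate smoother, computed from all the data, whose consecutive pair marginals lie in the sets $\calC_t$. Let $R$ draw the data from $P$ and the path from $\bsr$. Then $r_t$ is an average of elements of $\calC_t$ over the future data, so it lies in $\calC_t$. Hence
\[
\bbE\|\hat\bsp_T-\bsp\|_\tv\le\inf_{\bsr}\sqrt{2\,\bbE D(\bsr\|\bsp)}.
\]
A single forward pass thus achieves twice the bound that Pinsker's inequality gives for the best off-line approximation.

\begin{remark}
Convexity is necessary for \cref{eq:oracle} to hold for all models. Take one step without data, and let $\pi=(r+r')/2$ with $r,r'\in\calC$. Averaging \cref{eq:oracle} over the choices $R=r$ and $R=r'$ gives $D(\pi\|q)\le0$, so $\pi=q\in\calC$.
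\end{remark}

%%%%%%%%
\section{Refinement of the time step}
\label{sec:refine}

We now let $h\to0$ for three kinds of family. The function
\[
\psi(g)=g-\log(1+g)=g^2/2+\calO(|g|^3)
\]
measures the cost of a relative error $g$ in the precision of an increment.

\subsection{Fixed mixtures of affine maps}

Fix Gaussian densities $f_1,\dots,f_n$ of $(x',\xi)\in\bbR^d\times\bbR^d$ with distinct $x'$-marginals. For $w\in\bbR^n$, let $f_w=\sum_iw_if_i$, and let $\rho_w$ be its $x'$-marginal. Distinct Gaussian densities are linearly independent, so $w\mapsto\rho_w$ is injective. The family $\calC_t$ consists of the laws of $(x'-\sqrt h\,\xi,x')$ under $f_w$, for $w$ in the probability simplex. The increments thus have the correct scale at every level.

Let $\mathfrak B$ be the set of uniformly positive definite symmetric matrix functions that are bounded in $C^2$, with the $C^2$ topology. We suppose that $\Gamma=\Sigma^{-1}\in\mathfrak B$ and that $a$ is Lipschitz. So that every step is defined, we suppose that each $\ell(\cdot,y_k)$ is bounded, and that $|\log p_0|$ and each $|\log\ell(\cdot,y_k)|$ are bounded by a multiple of $1+|x|^2$.

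\begin{theorem}\label{res:blind}
For every $\Gamma$ in a dense $G_\delta$ subset of $\mathfrak B$ there is a density $\rho^*$, depending only on $\Gamma$ and $f_1,\dots,f_n$, with the following property. For every Lipschitz drift and every $\tau>0$ there are $j$ and $h_*>0$ such that
\[
\|\hat p_t-\rho^*\|_\tv\le\tau\qquad\text{whenever }h\le h_*\text{ and }k+jh\le t<k+1
\]
for an integer $k\ge0$. The numbers $j$ and $h_*$ do not depend on $k$, $p_0$ or the data.
\end{theorem}

\begin{proof}
\emph{The limiting recursion.} At a step without observation that starts from $\rho_v$, one minimises over $w$
\[
J_h(w,v)=\int f_w(x',\xi)\log\frac{f_w(x',\xi)}{\rho_v(x)\,\phi(\xi;\sqrt h\,a(x),\Sigma(x))}\,\d x'\d\xi,\qquad x=x'-\sqrt h\,\xi.
\]
The logarithm is bounded in absolute value by $C(1+|x'|^2+|\xi|^2)$, uniformly in $v$, $w$ and $h\in[0,1]$. So $J$ is continuous in $(h,w,v)$, including at $h=0$. It is strictly convex in $w$, and hence its minimiser $\Pi_h(v)$ is continuous in $(h,v)$. Moreover,
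\[
J_0(w,v)=D(\rho_w\|\rho_v)+\calF(w),\qquad
\calF(w)=\int f_w\log\frac{f_w(x,\xi)}{\rho_w(x)\phi(\xi;0,\Sigma(x))}\,\d x\,\d\xi.
\]
Neither the drift nor the data appear in $\calF$.

Let $w^*$ minimise $\calF$ and let $w=\Pi_0(v)$. Comparison with $v$ gives $\calF(w)\le\calF(v)$. By \cref{eq:pyth}, $J_0(w^*,v)\ge D(f_{w^*}\|f_w)+J_0(w,v)$, so
\[
\calF(w)-\calF(w^*)\le D(\rho_{w^*}\|\rho_v)-D(\rho_{w^*}\|\rho_w).
\]
Summing along the iterates, as for proximal methods \cite{Chen}, gives $\calF(\Pi_0^j v)-\calF(w^*)\le C/j$ for all $v$.

Suppose that $w^*$ is unique. By compactness, $\Pi_0^jv\to w^*$ uniformly in $v$. For fixed $j$, $\Pi_h^j\to\Pi_0^j$ uniformly as $h\to0$. Every computed filter after the first step has the form $\rho_v$. Applying these two limits to the steps just before $t$ proves the assertion with $\rho^*=\rho_{w^*}$.

\emph{Generic uniqueness.} Since $\calF$ is continuous in $(\Gamma,w)$, the set of $\Gamma$ for which the minimisers have diameter less than $1/i$ is open. Uniqueness therefore holds on a $G_\delta$ set, and it remains to prove density.

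After an arbitrarily small perturbation, $\Gamma$ is nowhere analytic in some ball. For $w\in\bbR^n\setminus\{0\}$ the function
\[
A_w(x)=\int\xi\xi^\tr f_w(x,\xi)\,\d\xi-\rho_w(x)\Gamma(x)^{-1}
\]
is then not identically zero, since otherwise $\Gamma$ would be analytic on the dense open set $\{\rho_w\ne0\}$. So there are smooth, compactly supported, symmetric matrix functions $E_1,\dots,E_n$ for which $w\mapsto(\int\Tr(E_iA_w))_i$ is invertible.

Replace $\Gamma$ by $\Gamma+\sum_i\theta_iE_i$. Then $\partial_{\theta_i}\calF(w)=\frac12\int\Tr(E_iA_w)$, so $w\mapsto\nabla_\theta\calF(w)$ is injective for small $\theta$. The function $\theta\mapsto\min_w\calF(w)$ is Lipschitz near $0$, hence differentiable almost everywhere. Where it is differentiable, its gradient equals $\nabla_\theta\calF(w)$ for every minimiser $w$. The minimiser is therefore unique for almost every small $\theta$.
\end{proof}

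In the limit, the distribution to which a new observation is applied contains no information about the earlier ones. The family must therefore grow with the level.

\subsection{The resolution threshold}

Let $\calC^\omega$ be the set of densities $q$ on $\bbR^d\times\bbR^d$ such that
\begin{equation}\label{eq:band}
\int e^{iu\cdot x+iv\cdot(x'-x)}q(x,x')\,\d x\,\d x'=0\qquad\text{for all $v$ and all }|u|_\infty>\omega.
\end{equation}
This set is convex and closed in $L^1$. It resolves position to the scale $1/\omega$ and does not restrict the law of the increment.

For $\Lambda\ge2$, let $\mathfrak M_\Lambda$ be the set of models in which $a$ and $b$ are $C^2$ and $\Lambda$-Lipschitz, $\Sigma\ge\Lambda^{-1}I$, and for all $x,z$
\[
D\big(p_0(\cdot-z)\|p_0\big)\le\Lambda|z|^2,\qquad D\big(\ell(x,\cdot)\|\ell(x+z,\cdot)\big)\le\Lambda|z|^2.
\]
Matrices carry the Frobenius norm. For suitable $\Lambda$, the last two conditions hold for a Gaussian $p_0$ and a Lipschitz function observed in Gaussian noise. No ergodicity is assumed.

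\begin{theorem}\label{res:threshold}
Let $\calC_t=\calC^{\omega_l}$ with $\omega_l>0$, and let the data follow the level-$l$ model.
\begin{enumerate}[label=(\alph*)]
\item For every model in $\mathfrak M_\Lambda$, with $C$ depending only on $\Lambda$,
\[
\bbE\|\hat\bsp^l-\bsp^l\|_\tv\le C\,\frac{\sqrt{dT}}{\omega_l}\Big(1+\frac{\Lip(b)}{\sqrt{h_l}}\Big).
\]
\item Fix $d$, $T$ and $\Lambda$. Each of the quantities
\[
\sup_{\mathfrak M_\Lambda}\bbE\|\hat\bsp^l-\bsp^l\|_\tv\qquad\text{and}\qquad\sup_{\mathfrak M_\Lambda}\bbE\|\hat p^l_T-p^l_T\|_\tv
\]
tends to $0$ as $l\to\infty$ if and only if $\omega_l\sqrt{h_l}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\omega=\omega_l$. Let $\zeta\in\bbR^d$ be independent of everything else, with independent coordinates of density proportional to $(\sin(\omega z/4)/z)^4$. Its characteristic function vanishes outside $[-\omega,\omega]^d$, and $\bbE|\zeta|^2=12d/\omega^2$.

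(a) Let $R$ be the law of $((X_t+\zeta)_t,(Y_t)_t)$, where the same shift is used at all times. The integral in \cref{eq:band} for $r_t$ has the factor $\bbE e^{iu\cdot\zeta}$, so $r_t\in\calC^\omega$.

Given $\zeta=z$, the shifted chain is the Euler scheme with coefficients $a(\cdot-z)$ and $b(\cdot-z)$. Put $A=b(x)^{-1}b(x-z)$. We bound the covariance part of the divergence between the two Gaussian kernels at $x$ by its symmetrised version. The divergence is then at most
\[
\tfrac h2\big|b(x)^{-1}(a(x)-a(x-z))\big|^2+\tfrac12\big|A-(A^{-1})^\tr\big|^2
\le\big(\tfrac12h\Lambda^3+2\Lambda\Lip(b)^2\big)|z|^2,
\]
because $|A-I|$ and $|A^{-1}-I|$ are at most $\sqrt\Lambda\,\Lip(b)|z|$. The chain rule and the convexity of $D$ give
\[
D(R\|P)\le CT\big(1+\Lip(b)^2/h\big)\,\bbE|\zeta|^2.
\]
Now apply \cref{eq:oracleTV}.

(b) Sufficiency follows from (a). For necessity it is enough to treat the filter. Pass to a subsequence on which $\omega\le\Omega/\sqrt h$ for a constant $\Omega$, and on which $\omega$ is either bounded or tends to infinity. Take $a=0$, $p_0=\calN(0,I)$ and a likelihood that does not depend on $x$.

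If $\omega$ is bounded, take $b=I$ and $u>\sup\omega$. The mean of $\cos(ux_1)$ is $0$ under $\hat p^l_T$ by \cref{eq:band}, and is $e^{-(1+T)u^2/2}$ under $p^l_T$. So the error does not tend to $0$.

Suppose now that $\omega\to\infty$. Set $\nu=(\Omega+2)/\sqrt h$ and
\[
g(x)=\sqrt{8\alpha h}\,\sin x_1\cos(\nu x_1),\qquad b=\operatorname{diag}\big((1+g)^{-1/2},1,\dots,1\big).
\]
Since $|\nabla g|\le\sqrt{8\alpha}(\Omega+3)$, this model is in $\mathfrak M_\Lambda$ for every sufficiently small fixed $\alpha\in(0,1)$. Let $K^0$ be the kernel with $b=I$, and let $\xi=(x'-x)/\sqrt h$. Then
\begin{align*}
\log(K^0/K)&=\tfrac12g(x)(\xi_1^2-1)+\tfrac12\psi(g(x)),\\
\tfrac12\psi(g(x))&=\alpha h\sin^2x_1\,\big(1+\cos(2\nu x_1)\big)+\calO(h^{3/2}).
\end{align*}

All frequencies of $g$ and of $\sin^2x_1\cos(2\nu x_1)$ exceed $\omega$. Let $q\in\calC^\omega$ have $\int|\xi|^2q<\infty$. By \cref{eq:band} and its second derivative in $v$, both $g(\xi_1^2-1)$ and $\sin^2x_1\cos(2\nu x_1)$ have mean zero under $q$. Hence, for every density $\mu$,
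\[
D(q\|\mu\otimes K)=D(q\|\mu\otimes K^0)+h\int(V_h(x)-1)\,q,
\]
where $V_h=V+\calO(\sqrt h)$ uniformly and $V(x)=1+\alpha\sin^2x_1$. If $\int|\xi|^2q=\infty$, both sides are infinite.

The recursion thus coincides with the recursion for an auxiliary model $P'$. In $P'$ the kernel is $K^0$, and at each step there is a binary observation which equals $1$ with probability $e^{-hV_h(X_{t-h})}$. The data are all equal to $1$.

Let $(X,Y)$ follow this auxiliary model with $V$ in place of $V_h$, and let $R$ be the law of $(X+\zeta,Y)$. The divergence between Bernoulli laws with parameters $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Given $\zeta=z$, each step therefore contributes at most $Ch(|z|^2+h)$, and
\[
D(R\|P')\le C(\omega^{-2}+h)\to0.
\]
Under $R$, all observations equal $1$ with probability at least $e^{-2T}$. By \cref{eq:oracle}, the total variation distance between $\hat p^l_T$ and the law of $X_T+\zeta$ given this event tends to $0$.

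Let $\beta$ be a scalar Brownian motion with $\beta_0\sim\calN(0,1)$, and let $\varphi(x)=\cos(2x_1)$. We obtain
\[
\hat p^l_T(\varphi)\to H(\alpha):=\frac{\bbE\big[\cos(2\beta_T)\exp(-\alpha\int_0^T\sin^2\beta_t\,\d t)\big]}{\bbE\big[\exp(-\alpha\int_0^T\sin^2\beta_t\,\d t)\big]}.
\]
On the other hand, $p^l_T(\varphi)\to H(0)$, because $b\to I$ uniformly. For centred jointly Gaussian variables,
\[
\Cov(\cos U,\cos U')=e^{-(\bbE U^2+\bbE U'^2)/2}\big(\cosh\bbE[UU']-1\big).
\]
Therefore $H'(0)=\frac12\int_0^T\Cov(\cos2\beta_T,\cos2\beta_t)\,\d t>0$. So $H(\alpha)\ne H(0)$ for small $\alpha$, which completes the proof.
\end{proof}

Over $\mathfrak M_\Lambda$, the family must thus resolve lengths shorter than a single Euler increment. When $b$ is constant, part (a) gives a bound that does not involve the level.

\subsection{Hermite and polynomial maps}

We turn to the families \cref{eq:maps}, which need not be convex. Let $d=1$. Suppose that $\calM$ contains all increasing affine triangular maps, and that the components of its elements lie in a linear space $\calH$ of one of two kinds:
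\begin{itemize}
\item[(P)] the polynomials in $(z,z')$ of degree at most $m$, where $m$ may depend on $h$;
\item[(H)] a fixed finite-dimensional space of functions that extend to entire functions on $\mathbb C^2$ with $|v(\zeta)|\le C(1+|\zeta|)^Ce^{C|\operatorname{Im}\zeta|^2}$. In this case we put $m=1$.
\end{itemize}
The growth condition holds for polynomials and Hermite functions. It is preserved by products, derivatives and integration from $0$ in one variable. Case (H) therefore includes, at every fixed order, the maps of \cite[Section 4.1]{HJS}, whose components are a Hermite expansion plus the integral of the square of another.

\begin{theorem}\label{res:freeze}
Let $p_0=\calN(0,1)$ and let the drift be a constant $a$. There are constants $c>0$ and $C_j$, depending only on $a$ and, in case (H), on $\calH$, such that the following holds. Whenever $1\le m\le ch^{-1/3}$, there is a smooth diffusion coefficient $b$, depending on $h$, with
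\[
\|(b-1)^{(j)}\|_\infty\le C_j\sqrt h\,m^{(j+1)/2},\qquad j\ge0,
\]
for which every step before the first observation has a unique minimiser and
\[
\hat p_t=\calN(0,1)\qquad\text{for all }t<1.
\]
As $h\to0$, the filters $p^l_{1-h}$ and $p_{1-h}$ of these models converge weakly to $\calN(a,2)$.
\end{theorem}

\begin{proof}
We may assume $h\le1/2$. Write $\sqrt h=\sin\theta$, and use the coordinates
\[
s=\frac{x+ha}{\cos\theta},\qquad\xi=\frac{x'-x-ha}{\sin\theta},\qquad\text{so that}\quad x'=s\cos\theta+\xi\sin\theta.
\]
Let $M^*$ be the increasing affine triangular map given in these coordinates by
\[
s=z'\cos\theta+z\sin\theta,\qquad\xi=z'\sin\theta-z\cos\theta.
\]
Its second component is $x'=z'$, and it makes $(s,\xi)$ standard Gaussian. We shall choose $b(x)=(1+g(s))^{-1/2}$ so that $M^*$ is the unique minimiser for the target $\pi=p_0\otimes K$. The same problem then recurs at every step before time $1$, which proves the claim about $\hat p_t$. The last claim follows from $\|b-1\|_\infty\to0$.

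Put $V(s)=s^2+2as\cos\theta$. Up to an additive constant,
\[
-2\log\pi=s^2+\xi^2+\Delta(s,\xi),\qquad\Delta=g(s)(\xi^2-1)+G(s),\qquad G=\psi(g)-hV-c_0,
\]
where the constant $c_0$ is free. Let $\calH'$ be spanned by the products of a polynomial of degree at most $3$ with an element of $\calH$ or one of its first derivatives. With $\eta=\phi(\cdot\,;0,1)$, define
\[
\calE=\{T_\theta v:v\in\calH'\},\qquad(T_\theta v)(s)=\eta(s)\,\bbE[v(Z,Z')\mid s].
\]

\emph{Step 1: inverse inequalities.} There is $S$ with $1\le S\le C\sqrt m$ such that, for small $h$, all $e\in\calE$ and all $v\in\calH$,
\begin{equation}\label{eq:inverse}
\|e'\|_1\le S\|e\|_1,\quad\|(1+s^2)e\|_1\le S^2\|e\|_1,\quad\bbE[(Z^2+Z'^2)v^2]\le S^2\,\bbE v^2.
\end{equation}
In case (P), $e=Q\eta$ with $\deg Q\le m+3$. The first two bounds follow from the inequality $\|Q'\eta\|_1+\|sQ\eta\|_1\le C\sqrt n\,\|Q\eta\|_1$, valid for $\deg Q\le n$ and $n\ge1$. This combines the Markov--Bernstein and infinite--finite range inequalities for the Gaussian weight \cite{Mhaskar}. The third bound follows from the three-term recurrence for Hermite polynomials.

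In case (H), the third bound holds because $\calH$ is fixed. For the others, note that
\[
(T_\theta v)(s)=\eta(s)\int v(s\sin\theta-\xi\cos\theta,\;s\cos\theta+\xi\sin\theta)\,\eta(\xi)\,\d\xi.
\]
By the growth condition, this is analytic in $\theta$ near $0$ for the norm $\|e'\|_1+\|(1+s^2)e\|_1$. So there are analytic functions $e_1(\theta),\dots,e_k(\theta)$ that form a basis of $\calE$ for small $\theta\ne0$.

If $\sum_ic_ie_i(0)=0$ with some $c_i\ne0$, replace that $e_i$ by $\theta^{-1}\sum_ic_ie_i(\theta)$. This lowers by two the order of vanishing at $0$ of the $L^2$ Gram determinant. After finitely many replacements the $e_i(0)$ are independent. By continuity, the above norm is then equivalent to $\|\cdot\|_1$ on $\calE$, uniformly for small $\theta$.

\emph{Step 2: choice of $g$.} We show that, if $\sqrt h\,S$ is small, there are $g$ and $c_0$ such that
\begin{equation}\label{eq:orth}
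\|g^{(j)}\|_\infty\le C_j\sqrt h\,S^{j+1},\qquad\int ge=\int Ge=0\quad\text{for all }e\in\calE.
\end{equation}
Give $\calE$ the $L^1$ norm. Let $|\cdot|_*$ be the dual norm, $\mathbb B$ the closed dual unit ball, and $[f]$ the functional $e\mapsto\int fe$.

Cover $\mathbb B$ by finitely many open balls of radius $1/8$ centred in $\mathbb B$. By the Hahn--Banach theorem, each centre equals $[f]$ for some $f$ with $\|f\|_\infty\le1$. Mollifying $f$ at the scale $1/(8S)$ changes $[f]$ by at most $1/8$, by \cref{eq:inverse}. A partition of unity then gives smooth functions $f_\lambda$, continuous in $\lambda\in\mathbb B$ for the supremum norm, with
\[
\|f_\lambda\|_\infty\le1,\qquad\|f_\lambda^{(j)}\|_\infty\le C_jS^j,\qquad|[f_\lambda]-\lambda|_*\le1/4.
\]
Let $A=8S\sqrt{(1+|a|)h}$, and let $\kappa$ be a large absolute constant. For $\lambda,\mu\in\mathbb B$ put
\[
g(s)=A\Big(\sqrt{1+f_\lambda(s)/2}\,\cos(\kappa Ss)+f_\mu(s)/4\Big),
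\]
and define
\[
\Phi_1=[4g/A],\qquad\Phi_2=\big[8(\psi(g)-hV)/A^2-2\big].
\]
Integration by parts and \cref{eq:inverse} give $|[F\cos(\nu\,\cdot)]|_*\le(\|F'\|_\infty+S\|F\|_\infty)/\nu$. Up to terms of this form, each of norm at most $C/\kappa$, the function $4g/A$ equals $f_\mu$, and $4g^2/A^2$ equals $2+f_\lambda+f_\mu^2/4$. Also, $8\psi(g)/A^2=4g^2/A^2+\calO(A)$ and $8h|[V]|_*/A^2\le1/8$. Hence
\[
|\Phi_1-\mu|_*\le\tfrac14+\frac C\kappa,\qquad|\Phi_2-\lambda|_*\le\tfrac14+\tfrac14+\tfrac18+\frac C\kappa+CA.
\]
For $\kappa$ large and $A$ small, $(\lambda,\mu)\mapsto(\lambda-\Phi_2,\mu-\Phi_1)$ is a continuous map of $\mathbb B^2$ into itself. Brouwer's theorem gives a point at which $\Phi_1=\Phi_2=0$. This proves \cref{eq:orth} with $c_0=A^2/4$, and the stated bounds on $b$ follow.

\emph{Step 3: global minimality.} Choose the constant $c$ of the theorem so small that Steps 1 and 2 apply, that $hS^2\le1$, and that $\varepsilon:=\max_{j\le2}\|g^{(j)}\|_\infty\le1/60$. Up to a constant, the objective is
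\[
J(M)=\bbE\big[-\log\pi(M(Z,Z'))-\log\partial_zM^1-\log\partial_{z'}M^2\big].
\]
Let $(s,\xi)$ be the coordinates of $M^*(Z,Z')$, and let $(s+u,\xi+w)$ be those of $M(Z,Z')$. Then $u,w\in\calH$, and $f=u\cos\theta+w\sin\theta$ depends on $z'$ only.

By concavity of the logarithm, the last two terms of $J$ change by at least $-\bbE[\partial_zu/\sin\theta+f']$. Gaussian integration by parts gives
\[
\bbE[su+\xi w]=\bbE[Zu/\sin\theta+Z'f]=\bbE[\partial_zu/\sin\theta+f'].
\]
Consequently,
\[
2\big(J(M)-J(M^*)\big)\ge\bbE[u^2+w^2]+\bbE\big[\Delta(s+u,\xi+w)-\Delta(s,\xi)\big].
\]
After integration by parts in $s$, the first-order part of the last expectation is
\[
\bbE\big[\big(g(s)(\xi^2-1)+G(s)\big)(su-\partial_su)+2g(s)\xi w\big],
\]
which is zero by \cref{eq:orth}. Since $\Delta=g\xi^2-\log(1+g)-hV-c_0$, its Taylor remainder is at least
\[
-\tfrac\varepsilon2\xi^2u^2-2\varepsilon|\xi uw|-\varepsilon w^2-2\varepsilon u^2-hu^2\ge-2\varepsilon(\xi^2u^2+u^2+w^2)-hu^2.
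\]
Finally, $u^2\le4f^2+4hw^2$, $f^2\le u^2+w^2$ and $\bbE[\xi^2\mid Z']\le1+hZ'^2$. By \cref{eq:inverse},
\[
\bbE[\xi^2u^2]\le4(1+hS^2)\,\bbE f^2+4hS^2\,\bbE w^2\le12\,\bbE[u^2+w^2].
\]
Therefore $2(J(M)-J(M^*))\ge(1-h-26\varepsilon)\,\bbE[u^2+w^2]$, which is positive unless $M=M^*$.
\end{proof}

For $b=1$ these steps are exact. At any fixed order, however, the method is not uniformly consistent on any $C^k$ neighbourhood of that model.

%%%%%%%%
\section{Multilevel Monte Carlo with computed maps}
\label{sec:MLMC}

The failures above come from fitting the backward kernel. That kernel is explicit up to normalisation, so it need not be fitted. In this section the state space is the torus $\bbR^d/\mathbb Z^d$, and we assume the following.
\begin{itemize}
\item[(A)] The functions $a$, $b$ and $\log p_0$ are smooth, $\Sigma$ is positive definite, and $\ell>0$. For each $j\ge1$, the derivatives of order $j$ of $\log\ell(\cdot,y)$ are bounded uniformly in $y$.
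\end{itemize}

Let $\calQ_m$ be the set of probability densities that are trigonometric polynomials of degree at most $m$ in each variable and take values in $[\Lambda^{-1},\Lambda]$. Let $\calC_t$ consist of the densities whose $x'$-marginal is in $\calQ_m$. Writing $\bar p_t\propto\ell_t\cdot(\hat p_{t-h}K)$, the recursion \cref{eq:rec} becomes
\begin{equation}\label{eq:repair}
\hat p_t=\argmin_{\rho\in\calQ_m}D(\rho\|\bar p_t),\qquad B_t(x',x)\propto\hat p_{t-h}(x)K(x,x').
\end{equation}
Each step is a convex problem in $(2m+1)^d$ unknowns.

\subsection{Error bounds}

\begin{theorem}\label{res:repair}
Under (A) there are $\Lambda$ and $m_0$ such that the following bounds hold for all $m\ge m_0$ and $r>0$. The constants $C_r$ do not depend on $l$, $m$ or $T$.
\begin{enumerate}[label=(\alph*)]
\item If the data follow the level-$l$ model, then $\bbE D(\bsp^l\|\hat\bsp^l)\le C_rTm^{-r}$.
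\item If the data follow \cref{eq:sde}, then $\sup_k\bbE D(p_k\|\hat p^l_k)\le C_r(h_l^2+m^{-r})$. This remains true if each $\hat p_t\in\calQ_m$ attains the minimum in \cref{eq:repair} only to within $h_l^6$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_t$ stand for $p^l_t$ in (a) and for $p_t$ in (b).

\emph{Step 1: regularity.} Let $k_t$, $0<t\le1$, be the transition density on $\bbR^d$ of the diffusion or of the Euler scheme. By \cite[Theorem 6]{Guyon}, uniformly in $l$,
\[
t^{|\alpha|/2}|\partial_{x'}^\alpha k_t|+|(\partial_x+\partial_{x'})^\alpha k_t|\le C_\alpha t^{-d/2}e^{-c_\alpha|x-x'|^2/t},
\]
and the Euler densities converge to that of the diffusion. By \cite[Theorem 2.1]{Lemaire}, $k_t\ge ct^{-d/2}e^{-C|x-x'|^2/t}$ at grid times, uniformly in $l$, and hence also in the limit.

Taking $t=1$ shows that the predictor at an integer time is bounded below and has bounded derivatives, whatever the previous filter. By (A), the filter at that time has the same properties. Between observations, they are preserved by the formula $\mu k_t(x')=\int\mu(x'-z)k_t(x'-z,x')\,\d z$.

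We may thus fix $\Lambda$ with $2/\Lambda\le\mu_t\le\Lambda/2$, and all derivatives of $\mu_t$ are bounded uniformly in $t$, $l$ and the data. For $m\ge m_0$, the Fourier truncation $\rho_t$ of $\mu_t$ lies in $\calQ_m$, and
\[
\|\rho_t-\mu_t\|_\infty\le\delta:=C_rm^{-r-2}.
\]
All the one-time densities used below are bounded above and away from zero.

\emph{Step 2: one Euler step.} We have $\mu K(x')=\Psi(\sqrt h)$, where
\[
\Psi(\tau)=\int\mu(x'-\tau\xi)\,\phi\big(\xi;\tau a(x'-\tau\xi),\Sigma(x'-\tau\xi)\big)\,\d\xi.
\]
The function $\Psi$ is even, and $|\Psi^{(j)}|\le C_j\|\mu\|_{C^j}$ on $[-1,1]$. Taylor's formula gives
\begin{equation}\label{eq:cons}
\|\mu K-\mu\|_\infty\le Ch\|\mu\|_{C^2},\qquad\|\mu K-\mu-h\mathcal L^*\mu\|_\infty\le Ch^2\|\mu\|_{C^4}.
\end{equation}
Testing against smooth functions identifies $\mathcal L^*$ as the Fokker--Planck operator.

\emph{Step 3: one projection.} Set $\varepsilon_t=\int\mu_t\log(\bar p_t/\hat p_t)$. By \cref{eq:pyth}, $\int\rho_t\log(\bar p_t/\hat p_t)\le0$. With Pinsker's inequality, this gives
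\[
\varepsilon_t\le\delta\int|\log(\bar p_t/\hat p_t)|\le C\delta\,D(\hat p_t\|\bar p_t)^{1/2}.
\]
In particular $\varepsilon_t\le C\delta$. If $t>h$ is not an integer, then $\hat p_{t-h}$ is admissible in \cref{eq:repair} and $\bar p_t=\hat p_{t-h}K$. Bernstein's inequality gives $\|\hat p_{t-h}\|_{C^2}\le Cm^2$. By \cref{eq:cons},
\[
D(\hat p_t\|\bar p_t)\le D(\hat p_{t-h}\|\hat p_{t-h}K)\le Ch^2m^4.
\]
So the positive parts of the $\varepsilon_t$ sum to at most $Cm^2\delta$ over any unit interval.

Since $\hat\bsp_t/\bspi_t=\hat p_t/\bar p_t$, the projection increases the divergence from the smoother at time $t$ by exactly $\varepsilon_t$. \Cref{res:bayes} with $R=P$ now proves (a).

\emph{Step 4: contraction.} Let $\mu$ and $\nu$ be densities with values in $[\Lambda^{-1},\Lambda]$. Put $f=\mu/\nu$ and $\tilde f=\mu K/\nu K$. We have $K(x,x')\ge c\chi(x'-x)$, where $\chi$ is the wrapped Gaussian density with covariance $chI$. Hence
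\begin{align*}
D(\mu\|\nu)-D(\mu K\|\nu K)&=\iint\nu(x)K(x,x')\Big(f(x)\log\frac{f(x)}{\tilde f(x')}-f(x)+\tilde f(x')\Big)\\
&\ge c\iint\chi(x'-x)\big(f(x)-\tilde f(x')\big)^2\\
&\ge c\big(\|f\|_2^2-\|\chi*f\|_2^2\big).
\end{align*}
By Parseval's identity, the last expression is at least $ch\|f-\int f\|_2^2$. This in turn is at least $ch\int(f-1)^2\nu\ge chD(\mu\|\nu)$. Thus $D(\mu K\|\nu K)\le(1-ch)D(\mu\|\nu)$.

\emph{Step 5: proof of (b).} Take $\mu=p_{t-h}$ and $\nu=\hat p_{t-h}$, and let $\mu^+$ be the exact predictor at time $t$. By \cref{eq:cons} and the Fokker--Planck equation, $\|\mu^+-\mu K\|_\infty\le Ch^2$. With $D_0=D(\mu K\|\nu K)$,
\begin{align*}
D(\mu^+\|\nu K)&=D_0+D(\mu^+\|\mu K)+\int(\mu^+-\mu K)\log\frac{\mu K}{\nu K}\\
&\le D_0+Ch^4+Ch^2\sqrt{D_0}\le(1-ch)D(\mu\|\nu)+Ch^3,
\end{align*}
by Young's inequality and Step 4. By the chain rule, conditioning on $Y_t$ does not increase the expected divergence. So $e_t=\bbE D(p_t\|\hat p_t)$ satisfies
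\[
e_t\le(1-ch)e_{t-h}+Ch^3+\bbE\varepsilon_t,\qquad e_0=0.
\]
By Step 3, $\sup_te_t\le C(h^2+m^2\delta)$.

If the minimum is attained only to within $h^6$, then \cref{eq:pyth} and Pinsker's inequality place $\hat p_t$ within $Ch^3$ of the exact minimiser in $L^1$. This adds at most $Ch^3$ to $\varepsilon_t$, and the bound is unchanged.
\end{proof}

\subsection{Multilevel transport}

Identify the torus with the unit cube. Let $G^l_k$ be the Knothe--Rosenblatt map from the uniform law to $\hat p^l_k$, obtained by inverting the successive conditional distribution functions. For a Lipschitz function $\varphi$ and independent uniform variables $U^l_i$, the multilevel estimator of $p_k(\varphi)$ is
\[
\frac1{N_0}\sum_{i=1}^{N_0}\varphi\big(G^0_k(U^0_i)\big)+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}\Big(\varphi\big(G^l_k(U^l_i)\big)-\varphi\big(G^{l-1}_k(U^l_i)\big)\Big).
\]

\begin{corollary}\label{res:mlmc}
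Assume (A), and let the data follow \cref{eq:sde}. Fix $\gamma>0$. At level $l$, solve \cref{eq:repair} with degree $m_l=m_0\lceil h_l^{-\gamma}\rceil$ and tolerance $h_l^6$. With expectations taken over the data as well as the samples,
\[
\sup_k\bbE|G^l_k(U)-G^{l-1}_k(U)|^2\le Ch_l^2.
\]
For $L=\lceil\log_2(1/\epsilon)\rceil$ and $N_l=\lceil\epsilon^{-2}h_l^{3/2}\rceil$, the mean squared error is $\calO(\epsilon^2)$ uniformly in $k$.

Suppose also that one step of \cref{eq:repair} and one evaluation of $G^l_k$ each cost at most $C(m_l(l+1))^\kappa$ for some $\kappa>0$, and that $\gamma<1/\kappa$. Then the total cost per observation is $\calO(\epsilon^{-2})$.
\end{corollary}

\begin{proof}
We use the chain-rule argument for triangular maps, as in \cite{Bogachev}. Let $F_i$ and $\hat F_i$ be the conditional distribution functions of $p_k$ and $\hat p^l_k$. Let $X$ and $\hat X$ be the images of $U$ under the corresponding maps, so that $F_i(X_i\mid X_{<i})=U_i=\hat F_i(\hat X_i\mid\hat X_{<i})$. Since $p_k$ is Lipschitz and bounded below,
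\[
c|X_i-\hat X_i|\le C|X_{<i}-\hat X_{<i}|+|(F_i-\hat F_i)(\hat X_i\mid\hat X_{<i})|.
\]
The last term is at most the total variation distance between the two conditional laws. Given the data, Pinsker's inequality and the chain rule bound the sum over $i$ of its mean squares by $D(\hat p^l_k\|p_k)/2$. Since the densities are bounded above and below, this is at most $CD(p_k\|\hat p^l_k)$.

Induction on $i$ and \cref{res:repair}(b) with $r=2/\gamma$ give $\bbE|X-\hat X|^2\le Ch_l^2$. As $X$ does not depend on $l$, the first claim follows. The mean squared bias is at most $Ch_L^2$, and the mean variance is at most $C\sum_lh_l^2/N_l\le C\epsilon^2$. The cost per observation is at most
\[
C\sum_{l=0}^L(h_l^{-1}+N_l)\,h_l^{-\gamma\kappa}(l+1)^\kappa=\calO(\epsilon^{-2}).
\]
\end{proof}

%%%%%%%%
\section{Conclusion}

The fitting error of a recursive transport smoother cannot be treated separately from the time step. With a fixed family, refinement can erase the data or stop the filter from moving. For band-limited families and uniformly elliptic Lipschitz models, uniform consistency requires exactly that the family resolve lengths smaller than $\sqrt h$. Keeping the backward kernel exact removes this requirement for smooth models on the torus, where the multilevel filtering rate anticipated in \cite{HJS} then holds with computed maps.

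Some questions remain. The models in \cref{res:freeze} depend on $h$, and the limit of the Hermite-map recursion for a fixed nonlinear model has not been identified. The results of \cref{sec:MLMC} use compactness, their constants depend on the dimension, and the level variance is bounded there for filtering only.

\end{document}
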